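\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vex}{\mathbf{vex}}
\newcommand{\Pa}{\boldsymbol{\mathcal{P}}_{a}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\lam}{\underline{\lambda}}

\begin{document}

\title{A Short Unified Stability Proof for Two Nonlinear Pose Filters
on SE(3) with Prescribed Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One short proof is given for the stability theorems of the semi-direct
and direct pose filters of Hashim, Brown, and McIsaac. As in their
analysis, the measurements are noise-free, the velocity biases are
constant, and the initial error lies within symmetric performance
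boundaries with an attitude error below 180 degrees. The proof rests on
the component of the attitude correction along the axis of the error.
Rodrigues parameters, second derivatives, and Barbalat's lemma are not
needed. For every motion of the rigid-body, the errors remain bounded
and within the prescribed boundaries. When the true position is bounded,
which the original claim of bounded closed loop signals presupposes, the
pose error converges to the identity. Two separate complements show that
bounded velocities may replace bounded position, and that convergence
can fail if the motion is unrestricted.
\end{abstract}

\begin{IEEEkeywords}
Pose estimation, nonlinear observer, special Euclidean group, SE(3),
prescribed performance function, Lyapunov stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{utonomous} vehicles have to recover their attitude and
position, together called the pose, from biased velocity readings and
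from observations of known directions and landmarks. Nonlinear
complementary filters do so while keeping the estimate on the
configuration group. They were developed for attitude on
$\mathbb{SO}(3)$ \cite{mahony} and then for pose on $\mathbb{SE}(3)$
\cite{baldwin,hua,wang}. Their response to large attitude errors can be
accelerated by state-dependent gains \cite{berkane}.

Prescribed performance \cite{bech} keeps an error between shrinking
boundaries chosen by the user. The error is replaced by a transformed
error that is infinite on the boundaries, so that only boundedness has
to be enforced. Hashim, Brown, and McIsaac applied this method to
attitude \cite{hashimSO3} and to pose \cite{hashimACC,hashim}. The main
results of \cite{hashim}, its Theorems 1 and 2, assert boundedness and
convergence for a semi-direct filter, which reconstructs the pose, and
for a direct filter, which does not.

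The analysis in \cite{hashim} has three stages. First, the norm of the
attitude innovation is computed in Rodrigues parameters and bounded from
below. Next, a Lyapunov function is differentiated for each filter.
Finally, the adaptive gains and the Lyapunov derivative are
differentiated in order to apply Barbalat's lemma. The conference paper
\cite{hashimACC} treats the semi-direct filter along the same route.

This paper retains the error dynamics and the Lyapunov function of
\cite{hashim} and replaces the rest. Under the noise-free, constant-bias
model and the initial conditions used there, it contributes the
following:
\begin{enumerate}
\item[\textbf{1)}] The two filters are written as one system, so a
single proof serves both.
\item[\textbf{2)}] The Rodrigues computation is replaced by a projection
on the error axis. The same projection shows that the error never
reaches 180 degrees, where the filters are undefined. This point is not
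examined in \cite{hashim}.
\item[\textbf{3)}] For bounded true position, convergence is read off
from two nonincreasing functions. No gain is differentiated and no
uniform continuity is verified.
\end{enumerate}
Bounded position is an explicit hypothesis in related work
\cite[Assumption 2]{wang} and a tacit one in \cite{hashim}. It is shown
below that bounded velocities can take its place, but that it cannot
simply be deleted.

The tools are classical. Berkane and Tayebi \cite{berkane} give closely
related bounds on the weighted trace and its gradient. In the bias-free
case they also exclude 180 degree errors by differentiating the
unweighted attitude distance, as is done here. Pairing a Lyapunov
function with an auxiliary function goes back to Matrosov and Salvadori,
see \cite{rouche,pucci}. Differentiating a higher power of a signal in
place of using Barbalat's lemma follows an idea of Tao \cite{tao}.

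The paper proceeds as follows: Section \ref{sec:pre} fixes the notation.
Section \ref{sec:prob} describes the pose problem and the transformed
error. Section \ref{sec:filt} contains the filters, the theorem, and its
proof. Section \ref{sec:unb} and the appendices, on which that proof
does not depend, deal with unbounded trajectories. Section \ref{sec:con}
concludes.

\section{Preliminaries and Mathematical Identities}\label{sec:pre}

The Euclidean norm is $\|\cdot\|$, and $\I_n$ is the identity matrix.
For $\alpha\in\mathbb{R}^3$, let $[\alpha]_\times$ be the matrix of the
cross product with $\alpha$, and let $\vex([\alpha]_\times)=\alpha$. For
$A\in\mathbb{R}^{3\times3}$, let $\Pa(A)=\frac12(A-A^\top)$. The
following identities are standard, with $Q\in\mathbb{SO}(3)$:
\begin{gather}
[Q\alpha]_\times=Q[\alpha]_\times Q^\top,\quad
[\alpha]_\times^2=\alpha\alpha^\top-\|\alpha\|^2\I_3\label{eq:id1}\\
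\Tr\{[\alpha]_\times A\}=-2\,\vex(\Pa(A))^\top\alpha.\label{eq:id2}
\end{gather}
Every rotation has an angle $\theta\in[0,\pi]$ and a unit axis $u$ with
\begin{equation}
Q=\exp(\theta[u]_\times)
=\I_3+\sin\theta\,[u]_\times+(1-\cos\theta)[u]_\times^2.\label{eq:axis}
\end{equation}
In particular, $\Tr\{Q\}=1+2\cos\theta$ and
$\vex(\Pa(Q))=u\sin\theta$. If $\dot Q=[\omega]_\times Q$ and $M$ is
constant, then \eqref{eq:id2} gives
\begin{equation}
\frac{d}{dt}\,\frac14\Tr\{(\I_3-Q)M\}
=\frac12\vex(\Pa(QM))^\top\omega.\label{eq:grad}
\end{equation}
For $M=\I_3$, division by $\frac12\sin\theta$ turns this into
\begin{equation}
\dot\theta=u^\top\omega,\qquad 0<\theta<\pi.\label{eq:thetadot}
\end{equation}

\section{Problem Formulation with Prescribed Performance}
\label{sec:prob}

This section recalls the setting of \cite{hashim} and proves the two
elementary facts on which the stability analysis is built.

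\subsection{Pose Kinematics and Measurements}

The pose $\T\in\mathbb{SE}(3)$, with attitude $R$ and position $P$,
obeys
\begin{equation}
\T=\begin{bmatrix}R&P\\0&1\end{bmatrix},\quad
\dot R=R[\Omega]_\times,\quad\dot P=RV\label{eq:kin}
\end{equation}
where the velocities $\Omega$ and $V$ are piecewise continuous. The
measurements are
\begin{equation}
\begin{aligned}
\Omega_m&=\Omega+b_\Omega,&V_m&=V+b_V\\
\upsilon_i^{\mathcal B}&=R^\top\upsilon_i^{\mathcal I},&
\mathrm v_j^{\mathcal B}&=R^\top(\mathrm v_j^{\mathcal I}-P).
\end{aligned}\label{eq:meas}
\end{equation}
Here $b=[b_\Omega^\top,b_V^\top]^\top$ is an unknown constant bias, and
the unit directions $\upsilon_i^{\mathcal I}$ and landmarks
$\mathrm v_j^{\mathcal I}$ are fixed and known.

\begin{assum}\label{as:obs}
At least one landmark and two non-collinear directions are measured. If
the directions do not span $\mathbb{R}^3$, a normalized cross product is
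appended so that they do.
\end{assum}

With weights $k_i>0$ summing to $3$, the matrix
$\mathbf M_{\rm R}=\sum_ik_i\upsilon_i^{\mathcal I}
(\upsilon_i^{\mathcal I})^\top$ is then positive definite. For estimates
$\hat{\T}$ and $\hat b$, define $\tilde b=b-\hat b$ and
$\tilde{\T}=\hat{\T}\T^{-1}$. The components of $\tilde{\T}$ are
\[
\tilde R=\hat RR^\top,\qquad\tilde P=\hat P-\tilde RP.
\]
Both are determined by the measurements, because
$\tilde R\mathbf M_{\rm R}=\hat R\sum_ik_i\upsilon_i^{\mathcal B}
(\upsilon_i^{\mathcal I})^\top$ and
$\tilde P=\hat P+\hat R\mathrm v_j^{\mathcal B}
-\tilde R\mathrm v_j^{\mathcal I}$. Without noise, it makes no
difference whether they are obtained in this way or from a reconstructed
pose.

Let $M$ be either $\I_3$ or $\mathbf M_{\rm R}$, and let $\lam>0$ be the
smallest eigenvalue of $\Tr\{M\}\I_3-M$. Define the scalar attitude
error and the innovation by
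\begin{equation}
e_1=\tfrac14\Tr\{(\I_3-\tilde R)M\},\quad
\sigma=\vex(\Pa(\tilde RM)).\label{eq:e1}
\end{equation}
From now on $\theta$ and $u$ denote the angle and axis of $\tilde R$.

\begin{lem}\label{lem:axis}
One has $e_1\geq\frac14\lam(1-\cos\theta)$. If $\theta<\pi$, $g\geq0$,
and $W=4g\sigma/(\lam(1+\Tr\{\tilde R\}))$, then
\begin{equation}
u^\top W\geq g\tan(\theta/2),\qquad
\tfrac12\sigma^\top W\geq g\,e_1.\label{eq:key}
\end{equation}
\end{lem}

\textbf{Proof.} Put $a=\Tr\{M\}-u^\top Mu\geq\lam$. By
\eqref{eq:id1}--\eqref{eq:axis}, $e_1=\frac a4(1-\cos\theta)$.
Differentiating in $\theta$ at fixed $u$, which is \eqref{eq:grad} with
$\omega=u$, gives $u^\top\sigma=\frac a2\sin\theta$. Hence
\[
u^\top W=\frac a{\lam}\,\frac{g\sin\theta}{1+\cos\theta}
\geq g\tan\frac\theta2.
\]
Since $W$ is a nonnegative multiple of $\sigma$ and $\|u\|=1$,
\[
\sigma^\top W\geq(u^\top\sigma)(u^\top W)
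\geq\frac a2\,g\sin\theta\tan\frac\theta2=2ge_1.\quad\blacksquare
\]

\subsection{Prescribed Performance}

Let $e=[e_1,\tilde P^\top]^\top\in\mathbb{R}^4$. Each component is
assigned a performance function \cite{bech}
\[
\xi_i(t)=(\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty
\]
with $\xi_i^0\geq\xi_i^\infty>0$ and $\ell_i>0$. The upper and lower
boundary constants have a common value $\delta_i>0$, as required in
\cite[Proposition 1]{hashim}. For $|e_i|<\delta_i\xi_i$, the transformed
error is
\begin{equation}
\E_i=\frac12\ln\frac{\delta_i+e_i/\xi_i}{\delta_i-e_i/\xi_i},
\quad\text{so that}\quad e_i=\delta_i\xi_i\tanh\E_i.\label{eq:E}
\end{equation}
Define
\[
\mu_i=\frac{\cosh^2\E_i}{\delta_i\xi_i},\quad
\Lambda_i=\frac{\dot\xi_i}{\xi_i}\in[-\ell_i,0],\quad y_i=\mu_i\E_i.
\]
Differentiation of \eqref{eq:E} gives
\begin{equation}
\dot\E_i=\mu_i(\dot e_i-\Lambda_ie_i).\label{eq:Edot}
\end{equation}
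Write $y=[y_1,y_P^\top]^\top$ and
$\Lambda_P=\mathrm{diag}(\Lambda_2,\Lambda_3,\Lambda_4)$. In
\cite{hashim}, $y_1$ and $y_P$ appear as $\boldsymbol\Psi_R\E_R$ and
$\boldsymbol\Psi_P\E_P$. Note that $e_1$, $\E_1$, and $y_1$ are
nonnegative.

\begin{prop}\label{prop:comp}
While $\|\E\|\leq B$, both $e_i$ and $y_i$ equal $\E_i$ times a factor
lying between two positive constants, which depend only on $B$ and the
design parameters.
\end{prop}

\textbf{Proof.} One has $\xi_i^\infty\leq\xi_i\leq\xi_i^0$, and the
functions $\cosh^2s$ and $(\tanh s)/s$, extended by $1$ at $s=0$, are
continuous and positive on $[-B,B]$. \hfill$\blacksquare$

\section{Nonlinear Complementary Pose Filters on $\mathbb{SE}(3)$ with
Prescribed Performance}\label{sec:filt}

\subsection{Semi-direct and Direct Pose Filters}

For gains $k_R,k_P,\gamma>0$, put $g=k_Ry_1-\Lambda_1\geq0$ and consider
\begin{subequations}\label{eq:filter}
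\begin{align}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega-\hat R^\top W_\Omega]_\times\\
\dot{\hat P}&=\hat R(V_m-\hat b_V-W_V)\\
\dot{\hat b}_\Omega&=\gamma\hat R^\top
\big(\tfrac12y_1\sigma+[\tilde P-\hat P]_\times y_P\big)\\
\dot{\hat b}_V&=\gamma\hat R^\top y_P\\
W_\Omega&=\frac{4g}{\lam(1+\Tr\{\tilde R\})}\,\sigma\label{eq:W}\\
W_V&=\hat R^\top\big(k_Py_P+[\tilde P-\hat P]_\times W_\Omega
-\Lambda_P\tilde P\big).
\end{align}
\end{subequations}
The \emph{direct} filter of \cite{hashim} is the case
$M=\mathbf M_{\rm R}$, $k_R=k_P=k_w$. The \emph{semi-direct} filter is
the case $M=\I_3$, $k_R=4k_w$, $k_P=k_w$. Indeed, then $\lam=2$ and
$1+\Tr\{\tilde R\}=4(1-e_1)$, so \eqref{eq:W} takes its original form
$W_\Omega=2(k_wy_1-\Lambda_1/4)\sigma/(1-e_1)$.

\subsection{Stability Analysis}

\begin{thm}\label{thm:main}
Couple the kinematics \eqref{eq:kin} and the measurements
\eqref{eq:meas} with the filter \eqref{eq:filter}, under Assumption
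\ref{as:obs}. Let $\Tr\{\tilde R(0)\}\neq-1$, let $\E(0)$ be finite,
that is, $|e_i(0)|<\delta_i\xi_i^0$ for all $i$, and let $\hat b(0)$ be
arbitrary.
\begin{enumerate}
\item[(i)] For every motion, the solution exists for all $t\geq0$ and
satisfies $|e_i|<\delta_i\xi_i$. The error signals $\tilde{\T}$, $e$,
$\E$, $\tilde b$ and the correction $W_\Omega$ are bounded.
\item[(ii)] If the true position $P$ is bounded, then the remaining
closed loop signals $\hat{\T}$, $\hat b$, $W_V$ are bounded,
$\E(t)\to0$, and $\tilde{\T}(t)\to\I_4$.
\end{enumerate}
\end{thm}

The two choices of $M$ give Theorems 1 and 2 of \cite{hashim}. The
hypotheses are compared in Remark \ref{rem:hyp}.

\textbf{Proof.} Take the maximal solution in the open set
$\{\theta<\pi,\ |e_i|<\delta_i\xi_i\}$, where the filter is smooth in
the state. From \eqref{eq:kin} and \eqref{eq:filter},
\begin{equation}
\dot{\tilde R}=[\omega]_\times\tilde R,\qquad
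\omega=\hat R\tilde b_\Omega-W_\Omega.\label{eq:Rdot}
\end{equation}
With $q=\tilde RP=\hat P-\tilde P$, it follows that
$\dot{\tilde P}=\hat R(\tilde b_V-W_V)+[q]_\times\omega$. Substituting
$W_V$ here, and using \eqref{eq:grad} for $\dot e_1$, one obtains
\begin{equation}
\dot e=G\tilde b-
\begin{bmatrix}\frac12\sigma^\top W_\Omega\\
k_Py_P-\Lambda_P\tilde P\end{bmatrix},\qquad
\dot{\tilde b}=-\gamma G^\top y\label{eq:err}
\end{equation}
where
\[
G=\begin{bmatrix}\frac12\sigma^\top\hat R&0\\
{[q]_\times}\hat R&\hat R\end{bmatrix}\in\mathbb{R}^{4\times6}.
\]

\emph{Step 1: The errors are bounded.} By \eqref{eq:key},
$\frac12\sigma^\top W_\Omega+\Lambda_1e_1\geq k_Ry_1e_1$. Therefore
\eqref{eq:Edot} and \eqref{eq:err} give
\begin{equation}
\E^\top\dot\E\leq y^\top G\tilde b-D,\quad
D=k_Re_1y_1^2+k_P\|y_P\|^2.\label{eq:energy}
\end{equation}
The term $y^\top G\tilde b$ is cancelled by the bias dynamics, so
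\begin{equation}
L=\tfrac12\|\E\|^2+\tfrac1{2\gamma}\|\tilde b\|^2
\quad\text{satisfies}\quad\dot L\leq-D\leq0.\label{eq:L}
\end{equation}
Thus $\|\E\|,\|\tilde b\|\leq B$ for a constant $B$, and Proposition
\ref{prop:comp} applies.

\emph{Step 2: The angle stays away from $\pi$.} When $\theta\geq\pi/2$,
Lemma \ref{lem:axis} gives $e_1\geq\lam/4$, so $g\geq k_Ry_1\geq g_0$
for a constant $g_0>0$. Then \eqref{eq:thetadot}, \eqref{eq:Rdot}, and
\eqref{eq:key} yield
\[
\dot\theta\leq B-g_0\tan(\theta/2).
\]
Hence $\theta\leq\max\{\theta(0),\pi/2,2\arctan(B/g_0)\}<\pi$, and
$W_\Omega$ is bounded. On bounded time intervals the solution thus stays
in a compact subset of its domain, so it is global. This proves (i),
with bounds that depend only on the initial errors and the design
parameters.

\emph{Step 3: The errors converge.} As $\E$ is bounded, \eqref{eq:L} and
Proposition \ref{prop:comp} give constants $c',c>0$ with
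\begin{equation}
\dot L\leq-c'(\E_1^3+\E_2^2+\E_3^2+\E_4^2)\leq-c\|\E\|^3.
\label{eq:cubic}
\end{equation}
Let $P$ be bounded. Since $\|q\|=\|P\|$, the signals
$\hat P=\tilde P+q$, $W_V$, and $G$ are bounded, as is
$\hat b=b-\tilde b$. By \eqref{eq:energy}, there is a constant $C>0$
with
\[
\frac d{dt}\|\E\|^4\leq4\|\E\|^2\,y^\top G\tilde b\leq C\|\E\|^3.
\]
So both $L$ and $\|\E\|^4+(C/c)L$ are nonnegative and nonincreasing.
Both converge, and therefore $\|\E\|$ converges. Its limit is zero,
since otherwise \eqref{eq:cubic} would drive $L$ to $-\infty$. Hence
$e\to0$, and $\theta\to0$ by Lemma \ref{lem:axis}. Thus
$\tilde{\T}\to\I_4$. \hfill$\blacksquare$

\begin{rem}\label{rem:hyp}
\textbf{(Hypotheses)} The exceptional set in \cite{hashim} is written
with the additional conditions $\tilde P(0)=0$ and $\tilde b(0)=0$.
However, $W_\Omega$ is undefined whenever $\Tr\{\tilde R\}=-1$. Theorem
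\ref{thm:main} covers every initial condition at which the filters are
defined.

Boundedness of $P$ is not listed in \cite{hashim}. It is necessary for
all closed loop signals to be bounded, since
$\|P\|=\|\hat P-\tilde P\|$. For convergence, Step 3 needs only that
$G\tilde b$ be bounded. By \eqref{eq:err} and (i), this is equivalent to
boundedness of $\dot{\tilde P}$, which both original proofs use. Step 3
therefore applies to every trajectory to which those proofs apply.
\end{rem}

\section{Unbounded Trajectories}\label{sec:unb}

The proof of Theorem \ref{thm:main} is complete. This section addresses
a further question, namely what remains of the convergence claim when
$P$ is unbounded.

\begin{prop}\label{prop:unb}
In the setting of Theorem \ref{thm:main}, without a bound on $P$, the
following hold.
\begin{enumerate}
\item[(i)] If $\Omega$ and $V$ are bounded, then $\E\to0$ and
$\tilde{\T}\to\I_4$.
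\item[(ii)] For $M=\I_3$, $\gamma=1$, and any other design parameters,
there are a smooth motion and an initial estimate with
$\tilde{\T}(0)=\I_4$ such that $\E\not\to0$ and $\tilde P\not\to0$.
\end{enumerate}
\textbf{Proof. See Appendices A and B.}
\end{prop}

Three orthonormal directions with unit weights give
$\mathbf M_{\rm R}=\I_3$, so (ii) concerns both filters. Consequently,
the convergence claims of \cite{hashim} have to be read with some
restriction on the motion. They hold under either of the two natural
ones, bounded position or bounded velocities.

\section{Conclusion}\label{sec:con}

The semi-direct and direct pose filters have been analyzed as one
system, for noise-free measurements and constant biases. A bound on the
axial component of the attitude correction gives the Lyapunov inequality
and keeps the filter away from its singularity. Prescribed performance
follows for every motion and every initial condition at which the filter
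is defined. For bounded position, two monotone functions then give
convergence of the pose error. Convergence also holds for bounded
velocities, but not for arbitrary motions.

\section*{Appendix A}
\begin{center}\textbf{Proof of Proposition \ref{prop:unb}(i)}\end{center}

The idea is to subtract from $L$ the part of the bias error on which the
unbounded gain does not act. Theorem \ref{thm:main}(i) and
\eqref{eq:cubic} hold for every motion, so $\omega$ is bounded and
$\|\E\|^3$ is integrable. All $O(\cdot)$ terms below are uniform in
time. Define
\[
A=\big[\,[P]_\times\ \ \I_3\,\big],\quad
\zeta=\begin{bmatrix}R\tilde b_\Omega\\R\tilde b_V\end{bmatrix},\quad
x=\tilde R^\top\tilde P.
\]
Since $\Omega$ is bounded, \eqref{eq:Rdot} and \eqref{eq:err} give
\begin{equation}
\dot x=A\zeta+O(\|\E\|),\quad
\dot\zeta=-\gamma A^\top\tilde R^\top y_P+O(1).\label{eq:xz}
\end{equation}
Let $S=(AA^\top)^{-1}$, $A^+=A^\top S$, and let $\Pi=A^+A$ be the
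orthogonal projection on the range of $A^\top$. The matrices $S$ and
$A^+$ are bounded because $AA^\top\geq\I_3$, and $\dot A$ is bounded
because $V$ is. Hence
\begin{align*}
\tfrac d{dt}A^+&=(\I_6-\Pi)\dot A^\top S-A^+\dot AA^+\\
\dot\Pi&=A^+\dot A(\I_6-\Pi)+(\I_6-\Pi)(A^+\dot A)^\top
\end{align*}
are bounded. Consider $J=\zeta^\top A^+x$ and
\[
H=\gamma\|\E\|^2+\|\Pi\zeta\|^2=2\gamma L-\|(\I_6-\Pi)\zeta\|^2.
\]
From \eqref{eq:xz}, $\dot L\leq0$, $(\I_6-\Pi)A^\top=0$, and
$AA^+=\I_3$, one finds a constant $C$ with
\[
\dot H\leq C,\qquad J=O(\|\E\|),\qquad\dot J=H+O(\|\E\|).
\]
Fix $\tau>0$ and a smooth $\chi\geq0$ with integral one and compact
support in $(0,\tau)$. The first relation, followed by an integration by
parts using the other two, gives for $t\geq\tau$
\begin{align*}
H(t)&\leq C\tau+\int_0^\tau\chi(s)H(t-s)\,ds\\
&\leq C\tau+C_\tau\int_{t-\tau}^t\|\E(s)\|\,ds
\end{align*}
with $C_\tau$ independent of $t$. The last integral tends to zero by
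H\"older's inequality. As $\tau$ is arbitrary, $H\to0$. Thus $\E\to0$,
and $\tilde{\T}\to\I_4$ as in Step 3. \hfill$\blacksquare$

\section*{Appendix B}
\begin{center}\textbf{Proof of Proposition \ref{prop:unb}(ii)}\end{center}

The idea is that brief, distant excursions move the bias error into the
position error and back with almost no dissipation.

\emph{Planar motions.} Let $\mathbf i,\mathbf j,\mathbf k$ be the
standard basis, and now allow $\theta\in(-\pi,\pi)$. Take
$\hat R=\I_3$, $\tilde R=\exp(\theta[\mathbf k]_\times)$,
$\tilde P=e_2\mathbf i$, $q=p\mathbf j$,
$\tilde b_\Omega=\beta\mathbf k$, and $\tilde b_V=\eta\mathbf i$. Then
$e_1=\sin^2(\theta/2)$ and $W_\Omega=g\tan(\theta/2)\mathbf k$, so
\eqref{eq:Rdot} and \eqref{eq:err} reduce to
\begin{equation}
\begin{aligned}
\dot\theta&=\beta-g\tan(\theta/2),\qquad\dot\eta=-y_2\\
\dot\E_2&=\mu_2(p\beta+\eta-k_Py_2)\\
\dot\beta&=-py_2-\tfrac12y_1\sin\theta
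\end{aligned}\label{eq:planar}
\end{equation}
and $\dot L=-D$ exactly. For any smooth $p$, a solution of
\eqref{eq:planar} is the filter error along the true motion
$R=\tilde R^\top$, $P=\tilde R^\top q$.

Substitute $\E_2=\rho\sin\phi$ and $\beta=\rho\cos\phi$. The last two
equations become
\begin{align*}
\dot\rho&=\mu_2(\eta-k_Py_2)\sin\phi-\tfrac12y_1\sin\theta\cos\phi\\
\rho\dot\phi&=\mu_2\rho p+\mu_2(\eta-k_Py_2)\cos\phi
+\tfrac12y_1\sin\theta\sin\phi.
\end{align*}
Only the second contains $p$. While $\rho>0$, one may therefore
prescribe any smooth $\phi(t)$, solve for $(\theta,\rho,\eta)$, and
define $p$ by that equation.

\emph{Choice of $\phi$.} Let $0<\varepsilon<1$ and
$t_n=\ln(1+n\varepsilon)$, $n\geq0$. On the first half of
$[t_n,t_{n+1}]$, let $\phi$ rise smoothly from $2n\pi$ to $(2n+1)\pi$,
varying only on an interior subinterval of length at most
$2^{-n-2}\varepsilon$. On the second half, repeat this profile with
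$\pi$ added. Then $F(t)=\int_0^t\cos\phi$ vanishes at every $t_n$, and
$|F|\leq\frac12(t_{n+1}-t_n)$ on $[t_n,t_{n+1}]$. Hence
\begin{equation}
\int_0^\infty|\sin\phi|\leq\varepsilon,\qquad
|F(t)|\leq\varepsilon\exp(-t).\label{eq:phi}
\end{equation}

\emph{Estimates.} Start from $(\theta,\rho,\eta)=(0,1,0)$, and take the
maximal solution with $\rho>1/2$. By Steps 1 and 2, the quantities
$\rho$, $\eta$, $\mu_2$, $y$, and $g\tan(\theta/2)$, and hence
$\dot\rho$, are bounded independently of $\varepsilon$. Let $C$ denote
constants independent of $\varepsilon$ and $t$. Since
$y_2=\mu_2\rho\sin\phi$, \eqref{eq:phi} gives
\[
|\eta|+\int_0^ty_2^2\leq C\varepsilon.
\]
The bounded variable $z=\theta-\rho F$ satisfies $z(0)=0$ and
$\dot z=-\dot\rho F-g\tan(\theta/2)$. As $\theta\tan(\theta/2)\geq e_1$,
\[
z\dot z\leq-g\theta\tan(\theta/2)+C|F|
\leq-k_Ry_1e_1+C\varepsilon\exp(-t).
\]
Integration gives $z^2+\int_0^ty_1e_1\leq C\varepsilon$. It follows that
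$\theta^2\leq C\varepsilon$, $\E_1\leq C\varepsilon$, and
$\int_0^tD\leq C\varepsilon$. Therefore
\[
\rho^2=1-2\int_0^tD-\E_1^2-\eta^2\geq1-C\varepsilon.
\]
For small $\varepsilon$ this yields $\rho\geq3/4$, so the solution and
the motion are defined for all $t\geq0$. Every interval $[t_n,t_{n+1}]$
contains a time with $\sin\phi=1$, at which $\E_2\geq3/4$ and
$\|\tilde P\|\geq\delta_2\xi_2^\infty\tanh(3/4)$. Since $t_n\to\infty$,
the claim follows. \hfill$\blacksquare$

\end{document}
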